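# A Short Proof of Hybrid Regret Bounds for Combinatorial Semi-Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper simplifies the proof of the main theorem of Ito (NeurIPS 2021), by which a single semi-bandit algorithm adapts to stochastic, corrupted and adversarial losses and to three measures of instance difficulty. The algorithm is left unchanged, and the theorem is proved for every action set and every hint sequence. We add a constant to the regularizer, which does not affect the iterates. A one-step induction then shows that the estimated regret never exceeds the current value of the regularizer. The induction rests on one scalar inequality, derived from $\log s\le s-1$. It needs no auxiliary sequence of minimizers, no convex conjugates, no Taylor estimates, and no separate summation of stability and penalty terms. We also give short derivations of the data-dependent and gap-dependent corollaries.

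## 1 Introduction

We consider *combinatorial semi-bandits*. For $T$ rounds, a player selects a subset of $d$ items from a given family, pays the losses of the selected items, and sees those losses only. If the subsets have at most $m$ items, regret $O(\sqrt{dmT})$ is achievable against any environment [1].

Two lines of work improve on this guarantee for benign environments. *Best-of-three-worlds* algorithms have logarithmic regret on i.i.d. losses, degrade gradually under corruption, and remain safe against an adversary [20, 21]. *Data-dependent* bounds replace the horizon by the loss $L^*$ of the best action, the quadratic variation $Q_2$, or the path-length $V_1$ [18]. Ito [6] obtained all of these guarantees with one algorithm. They follow from Theorem 1 of that paper, which bounds the regret by the algorithm's final regularization weights.

The proof in [6] introduces a second sequence of minimizers and uses it to split the regret into penalty and stability terms. For stability, it solves two maximization problems, one for each part of the regularizer. It then replaces the resulting logarithmic and exponential functions by quadratics, checking the ranges where this is valid. Finally, it sums the two kinds of terms separately. We show that the theorem can be proved without this apparatus.

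### 1.1 Contributions of this work

Our main contribution is a self-contained proof of [6, Theorem 1], given in Appendices A.1–A.3. It has two ingredients.

First, we bound *displacement by divergence*. If $D$ is the Bregman divergence of the whole one-dimensional regularizer between $y$ and $x$, then

$$\frac{|y-x|}{x}\le D+2\sqrt{v(x)D}\qquad\text{for all }x,y\in(0,1),$$

where $v(x)$ is exactly the weight that the algorithm uses to update its learning rates. Since this holds globally, we need not locate a worst-case $y$ or control the size of an exponent.

Second, we *raise the regularizer by a constant*. Its growth in each round then covers that round's estimation error, so the regret bound becomes an invariant that can be checked one round at a time. Table 1 compares the two proofs.

**Table 1: Steps of the analysis.**

| Task | Ito [6] | This work |
|---|---|---|
| Handling hints | Auxiliary minimizers and a regret decomposition | Induction on the actual iterates |
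| One-round estimate | Two conjugates, two local quadratic bounds, and a check of their ranges | One global inequality |
| Changing learning rates | A penalty sum, and a stability sum using auxiliary rates | Absorbed in the induction step |
| Prediction error (Corollary 1) | Tracking bound against a moving comparator | A linear recursion for the errors |

Our leading constant is 12, compared with 6 in [6]. On the other hand, the additive $d^2$ in the original theorem disappears when $T\ge\max\{d,8\}$. In the gap-dependent corollary we retain an additive $d\log T$ that the statement in [6] omits; Remark 2 explains why it cannot simply be dropped. The linear-bandit result of [6] is independent of these and is not treated here.

## 2 Problem settings

### 2.1 Combinatorial semi-bandits

The player knows $T$ and an action set $\mathcal A\subseteq\{0,1\}^d$. Write $m=\max_{a\in\mathcal A}\|a\|_1$. In round $t$, the environment fixes $\ell_t\in[0,1]^d$. The player draws $a_t\in\mathcal A$ and observes those $\ell_{ti}$ for which $a_{ti}=1$. The regret is

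$$R_T(a^*)=\mathbf E\Big[\sum_{t=1}^T\ell_t^\top(a_t-a^*)\Big],\qquad R_T=\max_{a^*\in\mathcal A}R_T(a^*).$$

As in [6], every item belongs to some action. An item that belongs to all actions affects neither the regret nor the algorithm's choices, and deleting it does not increase any bound below. We may therefore assume that **each coordinate takes both values 0 and 1 on $\mathcal A$**.

We also assume that **$T\ge\max\{d,8\}$**, so that $\gamma:=\log T\ge2$. For shorter horizons, $R_T\le mT\le 8d^2$, and the bounds of [6, Theorem 1 and Corollaries 1, 2] hold through their additive $O(d^2)$ term.

### 2.2 Assumptions regarding environments

**Adversarial regimes.** The loss $\ell_t$ may depend on everything that happened before round $t$. With $\bar\ell=\frac1T\sum_t\ell_t$, define

$$L^*=\min_{a\in\mathcal A}\mathbf E\sum_{t=1}^T\ell_t^\top a,\qquad Q_2=\mathbf E\sum_{t=1}^T\|\ell_t-\bar\ell\|_2^2,\qquad V_1=\mathbf E\sum_{t=1}^{T-1}\|\ell_{t+1}-\ell_t\|_1 .$$

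**Stochastic regimes with adversarial corruptions.** Vectors $\ell'_t\in[0,1]^d$ are drawn i.i.d. with mean $\mu$. Without seeing $a_t$, an adversary changes $\ell'_t$ to $\ell_t$, subject to $\sum_t\|\ell_t-\ell'_t\|_\infty\le C$. The minimizer $a^*$ of $\mu^\top a$ over $\mathcal A$ is assumed unique, and $\Delta=\min_{a\ne a^*}\mu^\top(a-a^*)$. The purely stochastic regime is the case $C=0$.

## 3 Related work

The algorithm, the theorem and its corollaries are due to Ito [6]. The algorithm combines optimistic follow-the-regularized-leader (FTRL) [16], the log-barrier with hints as used by Wei and Luo [18], and the complement entropy of Zimmert et al. [20].

The closest later analysis is that of Ito, Tsuchiya and Honda [7] for multi-armed bandits. They add affine terms to make the regularizer nonnegative, which simplifies the penalty, but they keep the auxiliary minimizers and the stability–penalty decomposition. Our constant shift takes their idea further, so that it also pays for stability. Tsuchiya et al. [17] refine the semi-bandit algorithm and obtain variance-dependent bounds, which we do not pursue. Recent work on related guarantees includes data-dependent bounds for Markov decision processes [12], efficient algorithms for matroid semi-bandits [3], and optimal first-order bounds for multi-armed bandits [19].

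Several of our tools have precedents. The induction is a form of the be-the-leader argument [10]. Analyses of optimistic FTRL without auxiliary minimizers appear in Joulani et al. [9] and Orabona [13, Section 7.12]. Matching the growth of a regularizer to the stability cost is the design principle of [4, 8, 14]. Lemma 1 uses the classical comparison between relative entropy and Hellinger distance. Foster and Krishnamurthy [5] use such comparisons for first-order bounds, and Putta and Agrawal [15] give other lower bounds on Bregman divergences for bandit analysis. What we contribute is the displacement bound for the hybrid regularizer and the resulting reduction of Ito's theorem to one invariant.

The perturbation of the comparator in Appendix A.3 is standard and also occurs in [6]. Corollary 2 uses the self-bounding technique [18, 21], as does [6], together with item-wise gaps in the spirit of [11, 17].

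## 4 Combinatorial semi-bandits

### 4.1 Preliminary: existing techniques

Let $\mathcal X$ be the convex hull of $\mathcal A$. Given a hint $m_t\in[0,1]^d$ determined by the past, optimistic FTRL computes

$$x_t\in\arg\min_{x\in\mathcal X}\Big\{\Big(m_t+\sum_{s<t}\hat\ell_s\Big)^\top x+\psi_t(x)\Big\}.\tag{1}$$

It then draws $a_t\in\mathcal A$ with mean $x_t$, using fresh randomness, and sets

$$\hat\ell_{ti}=m_{ti}+\frac{a_{ti}}{x_{ti}}(\ell_{ti}-m_{ti}).\tag{2}$$

Conditionally on the past and on $\ell_t$, the vector $\hat\ell_t$ has mean $\ell_t$.

### 4.2 The algorithm

Algorithm 1 of [6] is (1)–(2) with

$$\psi_t(x)=\sum_{i=1}^d\beta_{ti}\big(-\log x_i+\gamma(1-x_i)\log(1-x_i)\big),\tag{3}$$

$$\beta_{ti}=\sqrt{2+\frac1\gamma\sum_{s<t}\alpha_{si}},\qquad \alpha_{ti}=a_{ti}(\ell_{ti}-m_{ti})^2\,v(x_{ti}),\qquad v(x)=\min\Big\{1,\frac{1-x}{\gamma x^2}\Big\}.\tag{4}$$

Starting from any $m_1\in[0,1]^d$, its hints follow

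$$m_{t+1,i}=m_{ti}+\tfrac14a_{ti}(\ell_{ti}-m_{ti}).\tag{5}$$

Only Corollary 1 uses (5).

The iterates lie in $\mathcal X^\circ:=\mathcal X\cap(0,1)^d$. Indeed, $\mathcal X^\circ$ contains the average of all actions, and the objective in (1) is infinite wherever some $x_i=0$. At any other point with some $x_i=1$, its derivative in the direction of that average is $-\infty$.

### 4.3 Regret analysis

For $z\in(0,1)$, let

$$\varphi(z)=-\log z+\gamma(1-z)\log(1-z)+9\gamma .$$

Replacing $\psi_t(x)$ by $\sum_i\beta_{ti}\varphi(x_i)$ leaves the minimizer in (1) unchanged. Since $-1\le(1-z)\log(1-z)\le0$,

$$8\gamma\le\varphi(z)\le9\gamma+\log(1/z).\tag{6}$$

Write $D(y,x)=\varphi(y)-\varphi(x)-\varphi'(x)(y-x)$.

**Lemma 1.** *For all $x,y\in(0,1)$, we have $|y-x|/x\le D(y,x)+2\sqrt{v(x)D(y,x)}$.*

This inequality drives the induction behind the next lemma. All proofs are in the Appendix.

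**Lemma 2.** *On every run, for all $t\le T+1$ and $y\in\mathcal X^\circ$,*

$$\sum_{s<t}\hat\ell_s^\top(x_s-y)\le\sum_{i=1}^d\beta_{ti}\,\varphi(y_i).$$

Taking $y$ close to the best action gives the main theorem.

**Theorem 1** ([6, Theorem 1])**.** *For arbitrary hints $m_t\in[0,1]^d$, the algorithm (1)–(4) satisfies*

$$R_T\le12\log T\cdot\mathbf E\Big[\sum_{i=1}^d\beta_{T+1,i}\Big].\tag{7}$$

*In particular,*

$$R_T\le12\sum_{i=1}^d\sqrt{\log T\cdot\mathbf E\sum_{t=1}^Ta_{ti}(\ell_{ti}-m_{ti})^2}+17d\log T,\tag{8}$$

$$R_T\le17\sum_{i=1}^d\sqrt{\log T\cdot\mathbf E\sum_{t=1}^T\min\Big\{x_{ti},\frac{1-x_{ti}}{\sqrt{\log T}}\Big\}}+17d\log T.\tag{9}$$

Inequality (8) gives the guarantees for adversarial regimes, and (9) gives those for stochastic regimes.

**Corollary 1** (Adversarial regimes)**.** *With the hints (5),*

$$R_T=O\Big(\sqrt{d\log T\cdot\min\{L^*,Q_2,V_1\}}+d\log T\Big).$$

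For the second corollary, define $\kappa$ and $B(\mathcal A)$ as follows.

| Action set | $\kappa$ | $B(\mathcal A)$ |
|---|---|---|
| General | $m$ | $dm$ |
| All actions of size $m$ | $\min\{m,d-m\}$ | $(d-m+m/\sqrt{\log T})\min\{m,d-m\}$ |
| Bases of a matroid | $1$ | $d-m+m/\sqrt{\log T}$ |

Let $\Delta_i=\min\{\mu^\top(a-a^*):a\in\mathcal A,\ a_i\ne a_i^*\}\ge\Delta$. Put $w_i=1$ if $a_i^*=0$ and $w_i=1/\sqrt{\log T}$ otherwise. Then

$$H:=\kappa\sum_{i=1}^d\frac{w_i}{\Delta_i}\le\frac{B(\mathcal A)}{\Delta}.$$

**Corollary 2** (Stochastic regimes with adversarial corruptions)**.** *For arbitrary hints,*

$$R_T=O\Big(H\log T+\sqrt{CmH\log T}+d\log T\Big).$$

*In particular, every action set satisfies $R_T=O\Big(\frac{dm\log T}{\Delta}+\sqrt{\frac{Cdm^2\log T}{\Delta}}\Big)$.*

**Remark 1.** For matroids, $H\log T\le\sum_{i:a_i^*=0}\frac{\log T}{\Delta_i}+\frac{m\sqrt{\log T}}{\Delta}$. This is the refined quantity in [6, Remark 4].

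**Remark 2.** The statement of [6, Corollary 2] has $B(\mathcal A)/\Delta$ in place of $H$ and $d^2$ in place of $d\log T$. Its proof carries a $d\log T$ term until the last step. Since $\Delta\le\kappa$, that term is $O(B(\mathcal A)\log T/\Delta)$ in the general case, and also in the other two cases when $m\le d/2$. It cannot always be dropped: Appendix A.6 gives matroid instances on which the printed bound is $O(\log T)$, while the algorithm has regret $\Omega(\log d\,\log T)$. This affects neither Theorem 1 nor Table 1 of [6].

## A Appendix

### A.1 Proof of Lemma 1

Write $D=D(y,x)$ and $h(r)=r-1-\log r$. From $\log\sqrt r\le\sqrt r-1$ we get $h(r)\ge(\sqrt r-1)^2$, so

$$D=h\Big(\frac yx\Big)+\gamma(1-y)\,h\Big(\frac{1-x}{1-y}\Big)\ge\frac{(\sqrt y-\sqrt x)^2}{x}+\gamma\big(\sqrt{1-y}-\sqrt{1-x}\big)^2 .$$

Apply the identity $q-p=(\sqrt q-\sqrt p)^2+2\sqrt p\,(\sqrt q-\sqrt p)$ with $(p,q)=(x,y)$ and with $(p,q)=(1-x,1-y)$. This gives

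$$\frac{|y-x|}{x}\le D+2\sqrt D\qquad\text{and}\qquad\frac{|y-x|}{x}\le\frac{D}{\gamma x}+2\sqrt{\frac{1-x}{\gamma x^2}\,D}.$$

If $\gamma x\ge1$, these two bounds imply the claim. Otherwise $\gamma x^2<x<\frac12<1-x$, so $v(x)=1$ and the first bound is the claim. ∎

### A.2 Proof of Lemma 2

We show by induction on $t$ that

$$P_t(y):=\sum_i\beta_{ti}\varphi(y_i)+\sum_{s<t}\hat\ell_s^\top(y-x_s)$$

is nonnegative on $\mathcal X^\circ$. For $t=1$ this follows from (6).

Assume it for $t$, fix $y\in\mathcal X^\circ$, and put $D_i=D(y_i,x_{ti})$. The point $x_t$ minimizes $P_t(x)+m_t^\top x$, so first-order optimality gives

$$P_t(y)+m_t^\top(y-x_t)\ge P_t(x_t)+\sum_i\beta_{ti}D_i\ge\sum_i\beta_{ti}D_i .$$

Together with $\varphi\ge8\gamma$, this yields

$$P_{t+1}(y)\ge\sum_i\Big[\beta_{ti}D_i+8\gamma(\beta_{t+1,i}-\beta_{ti})+(\hat\ell_{ti}-m_{ti})(y_i-x_{ti})\Big].$$

It remains to check that each bracket is nonnegative. Abbreviate $\alpha=\alpha_{ti}$, $\beta=\beta_{ti}$ and $\beta_+=\beta_{t+1,i}$. Then

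$$\big|(\hat\ell_{ti}-m_{ti})(y_i-x_{ti})\big|\le D_i+2\sqrt{\alpha D_i}\le\beta D_i+\frac{\alpha}{\beta-1}\le\beta D_i+8\gamma(\beta_+-\beta).$$

The first inequality is Lemma 1 multiplied by $a_{ti}|\ell_{ti}-m_{ti}|\le1$. The second is AM–GM. The third uses $\alpha=\gamma(\beta_+-\beta)(\beta_++\beta)$ and

$$\beta_++\beta\le2\beta+\tfrac14\le8(\beta-1),$$

which holds because $\beta_+^2\le\beta^2+\frac12$ and $\beta\ge\sqrt2>\frac{11}8$. ∎

### A.3 Proof of Theorem 1

Fix $a^*\in\mathcal A$. Let $b$ be the average of $d$ actions, the $i$-th of which differs from $a^*$ in coordinate $i$. Set $u=a^*+(b-a^*)/T$. Then $\frac1{dT}\le|u_i-a_i^*|\le\frac1T$ for every $i$. Hence $u\in\mathcal X^\circ$ and $u_i\ge T^{-2}$, so $\varphi(u_i)\le11\gamma$ by (6). Also, $\ell_t^\top(u-a^*)\le d/T$. Unbiasedness and Lemma 2 now give

$$R_T(a^*)\le\mathbf E\sum_{t=1}^T\hat\ell_t^\top(x_t-u)+d\le11\gamma\,\mathbf E\sum_i\beta_{T+1,i}+d\le12\gamma\,\mathbf E\sum_i\beta_{T+1,i},$$

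which proves (7).

By (4) and Jensen's inequality,

$$\gamma\,\mathbf E\,\beta_{T+1,i}\le\sqrt2\,\gamma+\sqrt{\gamma\,\mathbf E\sum\nolimits_t\alpha_{ti}} .$$

Since $v\le1$ and $12\sqrt2<17$, inequality (8) follows.

For (9), write $x=x_{ti}$. The conditional mean of $\alpha_{ti}$ is at most $M:=xv(x)=\min\{x,\frac{1-x}{\gamma x}\}$. We have $M^2\le xM\le(1-x)/\gamma$, and therefore

$$M=(1-x)M+xM\le\frac{1-x}{\sqrt\gamma}+\frac{1-x}{\gamma}.$$

Thus $M\le2\min\{x,(1-x)/\sqrt\gamma\}$, which gives (9). ∎

### A.4 Proof of Corollary 1

Both corollaries use the following implication, for $A,K,G\ge0$ and $R\ge-K$:

$$R\le\sqrt{A(R+K)}+G\quad\Longrightarrow\quad R\le A+2\sqrt{AK}+2G.\tag{10}$$

It is trivial if $R<0$. Otherwise it follows from $\sqrt{A(R+K)}\le\frac{A+R}2+\sqrt{AK}$.

Fix an item $i$. Let $z_1,\dots,z_n$ be its observed losses in order, and let $e_k$ be the error $\ell_{ti}-m_{ti}$ at the $k$-th observation. Rule (5) says that

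$$e_{k+1}=\tfrac34e_k+(z_{k+1}-z_k).$$

By convexity of the square, $e_{k+1}^2\le\frac34e_k^2+4(z_{k+1}-z_k)^2$. Summing and using $e_1^2\le1$, we get

$$\sum_{k\le n}e_k^2\le4+16\sum_{k<n}(z_{k+1}-z_k)^2 .$$

The term $(z_{k+1}-z_k)^2$ is at most each of

$$z_k+z_{k+1},\qquad 2(z_k-\bar\ell_i)^2+2(z_{k+1}-\bar\ell_i)^2,\qquad|z_{k+1}-z_k| .$$

Sum over $k$ and $i$. For the first bound use $\mathbf E\sum_t\ell_t^\top a_t=R_T+L^*$, and for the third use the triangle inequality. We obtain

$$\mathbf E\sum_{t,i}a_{ti}(\ell_{ti}-m_{ti})^2\le4d+64\min\{R_T+L^*,Q_2,V_1\}.$$

Now (8) and Cauchy–Schwarz give $R_T=O\big(\sqrt{d\gamma\min\{R_T+L^*,Q_2,V_1\}}+d\gamma\big)$. Implication (10) removes $R_T$ from the right-hand side. ∎

### A.5 Proof of Corollary 2

We first show that every $a\in\mathcal A$ satisfies

$$\sum_i\Delta_i|a_i-a_i^*|\le2\kappa\,\mu^\top(a-a^*).\tag{11}$$

For the first two classes of action sets, the sum has at most $2\kappa$ nonzero terms, each at most $\mu^\top(a-a^*)$.

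For matroids we use Brualdi's exchange theorem [2]: for any bases $I^*$ and $I$, there is a bijection $\pi:I^*\setminus I\to I\setminus I^*$ such that every $(I^*\setminus\{i\})\cup\{\pi(i)\}$ is a base. Applied to the supports of $a^*$ and $a$, it gives $\Delta_i+\Delta_{\pi(i)}\le2(\mu_{\pi(i)}-\mu_i)$. Summing over $i\in I^*\setminus I$ proves (11).

Let $N_i=\mathbf E\sum_t|a_{ti}-a_i^*|=\mathbf E\sum_t|x_{ti}-a_i^*|$. Since $\|a_t-a^*\|_1\le2m$, we have $\mathbf E\sum_t\mu^\top(a_t-a^*)\le R_T+2Cm$. By (11), $\sum_i\Delta_iN_i\le2\kappa(R_T+2Cm)$. Then (9) and Cauchy–Schwarz give

$$R_T\le17\sum_i\sqrt{\gamma w_iN_i}+17d\gamma\le17\sqrt{2\gamma H(R_T+2Cm)}+17d\gamma .$$

The first claim follows from (10). The second follows from $H\le dm/\Delta$ and $\Delta\le m$. ∎

### A.6 The example in Remark 2

This example is not used in the proofs above. Take $d\ge8$ and $T=\lceil e^{d^2}\rceil$. Let $\mathcal A$ consist of all sets of size $d-1$, and let $\ell_t=(0,\dots,0,1)$ in every round. Then $C=0$, $\Delta=1$, $B(\mathcal A)\le2$ and $d^2\le\gamma$. The bound printed in [6, Corollary 2] is thus $O(\gamma)$, while the regret equals $\mathbf E\sum_tx_{td}$.

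Suppose that $\tau$ is the first round in which some coordinate satisfies $x_{\tau j}\le\frac12$. All earlier estimates (2) lie in $[-1,2]$. Hence any two coordinates of $G=m_\tau+\sum_{s<\tau}\hat\ell_s$ differ by at most $3\tau$.

Since $\sum_k(1-x_{\tau k})=1$, some $i$ has $1-x_{\tau i}\le1/d$. From $\varphi'(z)=-1/z-\gamma-\gamma\log(1-z)$ we get

$$\varphi'(x_{\tau j})<0<\gamma(\log d-2)\le\varphi'(x_{\tau i}).$$

The minimizer $x_\tau$ lies in the relative interior of $\mathcal X=\{x\in[0,1]^d:\sum_kx_k=d-1\}$, so $G_k+\beta_{\tau k}\varphi'(x_{\tau k})$ is the same for all $k$. It follows that $3\tau\ge G_j-G_i\ge\gamma(\log d-2)$.

Thus, on every run, $x_{td}>\frac12$ for all $t<\gamma(\log d-2)/3$. We conclude that $R_T\ge\gamma(\log d-2)/6-\frac12$, so $R_T/\gamma$ is unbounded as $d\to\infty$. ∎
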